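# A Short Proof That the Nelder–Mead Vertex Values Have a Common Limit for Planar Convex Functions Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract:** Galántai (2024) proved that, for a convex function on $\mathbb R^2$ that is bounded below, the function values at the three vertices of the Nelder–Mead simplex tend to the same limit. We give a short, self-contained proof that covers the original and the ordered version of the method at once, with the standard coefficients and acceptance tests. It rests on one descent inequality for the sum of the vertex values and on the known periodicity of reflections about a fixed vertex. The argument also shows that the gaps between the worst and the best value are summable. A variant gives the common limit for continuous quasiconvex functions on $\mathbb R^2$ with bounded level sets.

**Keywords:** Nelder–Mead simplex method; convergence; convex functions; quasiconvex functions

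## 1. Introduction

The simplex algorithm of Nelder and Mead [1] is a standard derivative-free method for the problem

$$f(x)\to\min\qquad (f:\mathbb R^n\to\mathbb R).$$

Its convergence theory is limited even for $n=2$, where the simplices may converge to a nonstationary point of a strictly convex function (McKinnon [2]). The basic positive result in the plane concerns the function values at the vertices. Lagarias, Reeds, Wright and Wright [3, Theorem 5.1] proved that these have a common limit for their ordered version of the method, if $f$ is strictly convex with bounded level sets and the initial triangle is non-degenerate. Galántai [4, Theorems 3 and 4] obtained the same conclusion for every convex $f$ on $\mathbb R^2$ that is bounded below, and for both the original and the ordered version. This is the theorem that we reprove. The separate results of [4] on the convergence of the simplices are not considered here.

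The shortest earlier proof known to us is that of [4]. After showing that the vertex values converge, it establishes the following:

- (a) No shrinking occurs unless all vertex values are equal.
- (b) If two limit values differ, the vertices below the gap eventually stop moving.
- (c) The two largest limit values coincide.
- (d) If the smallest limit value is different, contractions eventually become impossible.
- (e) The remaining steps are reflections about a fixed vertex. These are periodic, which is a contradiction.

For the ordered version, (a)–(c) are quoted from earlier work. For the original version, the argument is carried out a second time, and (c) is obtained from an infinite matrix product.

We replace (a)–(d) by one observation. *Every step other than the reflections in (e) lowers the sum of the vertex values by at least a quarter of the gap between the worst and the best value.* Since the sum converges, the gap cannot persist.

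The ingredients have precedents. The periodicity in (e) is explicit in [4] and also underlies the argument of [3]. The convexity estimate at the two contraction points is used in [4] for step (d). Kelley [5] measured progress by the mean of the vertex values. Gao and Han [6] proved a descent property of their sum for expansions and contractions when $f$ is uniformly convex. Our contribution is to compare the decrease of the sum with the gap between the values. This requires only convexity, includes the shrinking step and makes (a)–(d) unnecessary.

Section 2 describes the two algorithms, and Section 3 contains the complete proof. Section 4 gives two extensions, which the proof does not use. Section 5 closes with conclusions and open questions.

## 2. The Two Versions of the Method in the Plane

At the start of an iteration, call the three vertices $x,y,z$, where

$$f(x)\le f(y)\le f(z).$$

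With the standard coefficients, the reflection, expansion, outside contraction and inside contraction points are

$$x_r=x+y-z,\qquad x_e=2x_r-\frac{x+y}{2},\qquad x_{oc}=\frac{x+y+2x_r}{4},\qquad x_{ic}=\frac{x+y+2z}{4}.$$

As in [4], both versions use the decision boundaries of [3].

**Algorithm 1** (one Nelder–Mead iteration).

1. If $f(x_r)<f(x)$, replace $z$ by $x_e$ if the expansion is accepted, and by $x_r$ otherwise.
2. If $f(x)\le f(x_r)<f(y)$, replace $z$ by $x_r$.
3. If $f(y)\le f(x_r)<f(z)$ and $f(x_{oc})\le f(x_r)$, replace $z$ by $x_{oc}$.
4. If $f(z)\le f(x_r)$ and $f(x_{ic})<f(z)$, replace $z$ by $x_{ic}$.
5. Otherwise, shrink towards a best vertex. Relabel tied vertices if necessary so that this vertex is $x$, and replace $y$ and $z$ by $(x+y)/2$ and $(x+z)/2$.

The expansion test may be $f(x_e)<f(x)$, as in [1], or $f(x_e)<f(x_r)$, as in [3]. With either test, the new value in case 1 is below $f(x)$.

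The original version stores the vertices unsorted and leaves the choice among tied vertices open. The ordered version sorts them and has fixed rules for ties. We allow arbitrary indexing and arbitrary tie-breaking, so Algorithm 1 includes both. The initial triangle is also arbitrary.

We call an iteration of case 2 a *turn*. Let $f_1^{(k)},f_2^{(k)},f_3^{(k)}$ be the vertex values at the start of iteration $k\ge0$, and put

$$a_k=\min_i f_i^{(k)},\qquad b_k=\max_i f_i^{(k)},\qquad \sigma_k=f_1^{(k)}+f_2^{(k)}+f_3^{(k)}.$$

## 3. The Common Limit of the Vertex Values

The first lemma is the periodicity argument mentioned in the Introduction. It holds for every $f$.

**Lemma 1.** *Five consecutive iterations cannot all be turns.*

**Proof.** Consider a turn, and place the origin at $x$. The new vertices are $0,\ y-z,\ y$, and $f(0)\le f(y-z)<f(y)$. If the next iteration is also a turn, it labels them in this order, because $y$ is the only worst vertex and the best vertex of a turn is unique. Five turns would therefore give

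$$(0,y,z)\to(0,\,y-z,\,y)\to(0,\,-z,\,y-z)\to(0,\,-y,\,-z)\to(0,\,z-y,\,-y)\to(0,\,z,\,z-y).$$

Each turn strictly lowers the value at the middle entry. Hence $f(z)<f(y)$, contrary to the initial labelling. □

**Lemma 2.** *Let $f$ be convex. Then no vertex is ever replaced by a point of larger value. If iteration $k$ is not a turn, then*

$$b_k-a_k\le 4\,(\sigma_k-\sigma_{k+1}).\tag{1}$$

**Proof.** Let $v$ be the point that replaces $z$. In cases 3, 4 and 5, it is, respectively,

$$\frac{x+y+x_r+x_r}{4},\qquad \frac{x+y+z+z}{4},\qquad \frac{x+x+z+z}{4}.\tag{2}$$

Each of these is the mean of $x$ and three points of value at most $b_k$. By convexity,

$$f(v)\le\frac{a_k+3b_k}{4}=f(z)-\frac{b_k-a_k}{4}.$$

This bound also holds in case 1, where $f(v)<a_k$. The only other replacements are $z\to x_r$ in a turn and $y\to(x+y)/2$ in case 5. The first lowers the value by definition, and the second does not raise it, by convexity. Both claims follow. □

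**Theorem 1** (Theorems 3 and 4 of [4]). *Let $f:\mathbb R^2\to\mathbb R$ be convex and bounded below. Then, for both versions of the Nelder–Mead method, $f_1^{(k)}$, $f_2^{(k)}$ and $f_3^{(k)}$ converge to the same finite limit.*

**Proof.** By Lemma 2, the sequences $a_k$, $b_k$ and $\sigma_k$ are nonincreasing. They are bounded below, so they converge. By Lemma 1, inequality (1) holds for infinitely many $k$, and its right-hand side tends to $0$. Hence $\lim a_k=\lim b_k$, and every $f_i^{(k)}$ lies between $a_k$ and $b_k$. □

## 4. Two Extensions

The same two lemmas give a quantitative form of Theorem 1.

**Corollary 1.** *Let $f:\mathbb R^2\to\mathbb R$ be convex and bounded below, and put $D=\sigma_0-3\inf f$. Then*

$$\sum_{k=0}^{\infty}(b_k-a_k)\le 20D.$$

*In particular, for every $\varepsilon>0$, the stopping test $b_k-a_k\le\varepsilon$ fails for at most $20D/\varepsilon$ indices $k$.*

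**Proof.** Given $k$, let $j\ge k$ be the first iteration that is not a turn. Then $j\le k+4$ by Lemma 1, and $a_j=a_k$ because turns keep the best value. Follow each vertex through its replacements from iteration $k$ to iteration $j$. The value at the initially worst vertex drops by at least $b_k-b_j$, and the other two do not rise. Thus $b_k-b_j\le\sigma_k-\sigma_j$, and (1) gives

$$b_k-a_k=(b_k-b_j)+(b_j-a_j)\le(\sigma_k-\sigma_j)+4(\sigma_j-\sigma_{j+1})\le4(\sigma_k-\sigma_{k+5}).$$

The series $\sum_k(\sigma_k-\sigma_{k+5})$ telescopes and is at most $5D$. □

**Remark 1.** The order $1/\varepsilon$ cannot be improved in a bound that depends only on $D$ and $\varepsilon$. For an integer $N\ge3$, take

$$f(s,t)=\max\{0,\,1-s/N\}+2\max\{0,\,-t,\,t-1\},\qquad p_k=(k,\ k\bmod 2),$$

and start from $p_0,p_1,p_2$, so that $D<3$. For $k\le N-3$, the triangle $p_k,p_{k+1},p_{k+2}$ falls under case 1 with $x_r=p_{k+3}$. The second coordinate of $x_e$ is $-1/2$ or $3/2$, so $f(x_e)\ge1$ and the expansion is rejected. Hence $b_k-a_k=2/N$ for $k=0,\dots,N-2$.

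Galántai [4, Section 7] asks how far convexity can be relaxed, and notes that his proof does not extend to quasiconvex functions. These are the functions whose level sets $\{f\le t\}$ are convex. The representation (2) gives a partial answer.

**Theorem 2.** *Let $f:\mathbb R^2\to\mathbb R$ be continuous and quasiconvex, with bounded level sets. Then the conclusion of Theorem 1 holds.*

**Proof.** The level sets are compact, so $f$ is bounded below. Cases 1–4 strictly lower the value at the replaced vertex, and shrinking raises no value, by quasiconvexity. Hence $a_k$ and $b_k$ decrease to finite limits $a$ and $b$. Suppose that $a<b$. Fix $t\in(a,b)$ and put $L=\{f\le b\}$.

The compact set $\{f\le t\}$ lies in the open set $\{f<b\}$. So there is a $\rho>0$ such that $p+u\in L$ whenever $f(p)\le t$ and $\|u\|\le3\rho$. The compact sets $\{f\le b_k\}$ decrease to $L$. Hence, for all large $k$, every point of $\{f\le b_k\}$ is within distance $\rho$ of $L$, and also $a_k\le t$.

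Take such a $k$ for which the iteration is not a turn, and let $v$ replace $z$. In case 1, clearly $v\in L$. In cases 3–5, (2) and quasiconvexity give $v=\frac14x+\frac34w$ with $f(w)\le b_k$. Write $w=w'+u$ with $w'\in L$ and $\|u\|\le\rho$. Since $L$ is convex,

$$v=\tfrac14(x+3u)+\tfrac34w'\in L.$$

Thus every sufficiently late iteration that is not a turn replaces a worst vertex by a point of $L$. By Lemma 1, there are infinitely many such iterations. A vertex in $L$ can only be replaced by a point of $L$, so eventually all three vertices lie in $L$. This means that $b_k=b$.

From then on, each of cases 1–4 reduces the number of vertices of value $b$, and no iteration increases this number. Eventually, therefore, only shrinking occurs. The triangles are then nested and their diameters tend to $0$, so they converge to a point. Continuity gives $a=b$, a contradiction. □

**Remark 2.** Continuity cannot be omitted. Let $f(0)=0$ and $f(p)=\max\{1,\|p\|\}$ for $p\ne0$. This function is quasiconvex and has bounded level sets. Starting from $(0,0)$, $(1/2,0)$, $(0,1/2)$, every iteration shrinks the triangle, and the vertex values remain $0,1,1$.

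## 5. Conclusions and Open Questions

For convex functions on the plane that are bounded below, the common limit follows from two elementary facts. Turns cannot continue indefinitely, and every other step satisfies (1). The proof needs no transformation matrices, no limit points of the vertices and no distinction between the two versions of the method. It does not show that the common limit is $\inf f$, which is false in general by [2].

We leave two questions open. The first is whether bounded level sets can be weakened to boundedness from below in Theorem 2. The second, raised in [4], is whether Theorem 1 holds for $n\ge3$. There the periodicity behind Lemma 1 is no longer available.
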